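\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\SMG}{\textsc{SMG}}
\newcommand{\SE}{\textsc{SE}}

\begin{document}
\title{Stable marriage with general preferences: dichotomy theorems and an exact algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In stable marriage with general preferences, men have strict lists and women compare men by arbitrary binary relations. Farczadi, Georgiou and K\"onemann proved that deciding whether a stable matching exists is NP-complete in general, and polynomial for asymmetric relations. We determine the complexity for \emph{every} hereditary class of relations, with incomplete lists allowed: three explicit classes are tractable, and any class contained in none of them is NP-complete. Hardness persists for complete lists if the class is closed under adding a worst element. We also classify the minimum weight problem for all hereditary classes, and the problem with general preferences on both sides for hereditary classes closed under adding a best element.

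We then solve instances with $n$ men and $n$ women, the men having strict lists, in time $2^{O(n)}\tau^{3n}$. Here $\tau\ge1$ bounds the size of a pattern, called a comb, in the women's relations. This is single-exponential for all transitive relations, and for the problem of extending a 2D matching to a cyclic 3D stable matching.
\end{abstract}

\section{Introduction}

In the stable marriage problem of Gale and Shapley \cite{GS}, $n$ men and $n$ women rank each other, and we look for a matching in which no man and woman would both rather be together. With strict rankings such a matching always exists and is easy to find. Comparisons that weigh several attributes, however, need not come from any ranking.

For this reason Farczadi, Georgiou and K\"onemann \cite{FGK} introduced Stable Marriage with General Preferences (\SMG). Men keep their strict lists, while each woman $c$ has an arbitrary relation $\Rcal_c$, where $(x,z)\in\Rcal_c$ means that she likes $x$ at least as much as $z$. They proved that deciding the existence of a stable matching is NP-complete, and that it is polynomial when all relations are asymmetric. They also proved NP-completeness of a special case called Stable Extension (\SE), which arises from three-dimensional matching with cyclic preferences.

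These results leave two questions. Which restrictions on the relations make \SMG\ tractable? And in the hard cases, can one do much better than trying all $n!$ matchings? We answer the first question for every \emph{hereditary} class of relations, that is, every class closed under renaming and deleting elements. For the second we give an algorithm that is single-exponential on a wide range of hard classes.

\medskip
\noindent\textbf{Contributions.}
Say that $z$ \emph{displaces} $x$ in a relation $\Rcal$ if $z\ne x$ and $(x,z)\notin\Rcal$. Two distinct elements are \emph{tied} if neither displaces the other, and \emph{incomparable} if each displaces the other. A relation is
\begin{itemize}
\item[--] \emph{asymmetric} if no two elements are tied;
\item[--] \emph{cycle-free} if displacement has no directed cycle, including cycles of length two;
\item[--] a \emph{veto relation} if each element displaces either all the others or none of them.
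\end{itemize}
We write $\SMG(\Kcal)$ for the existence problem when lists may be incomplete and all women's relations lie in the class $\Kcal$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\Kcal$ be hereditary. If its relations are all asymmetric, or all cycle-free, or all veto relations, then $\SMG(\Kcal)$ is solvable in polynomial time. In every other case it is NP-complete, even when men's lists have length at most four. If such a hard class is closed under adding a worst element, then the problem is also NP-complete for complete lists.
\end{theorem}

Thus the hardness theorem and the tractability theorem of \cite{FGK} for \SMG\ are two cases of one classification. For example, the problem is hard when every woman has an equivalence relation on at most three men, so that she expresses no strict preference at all. With complete lists, it is hard when every woman has a total order except that her two best men may be tied or incomparable.

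Next we let the men have general relations too, taken from a class $\Hcal$. We call this problem $\SMG(\Hcal,\Kcal)$. By a \emph{partial order} we mean an asymmetric transitive relation.

\begin{theorem}\label{thm:two}
Let $\Hcal$ and $\Kcal$ be hereditary and closed under adding a best element. Then $\SMG(\Hcal,\Kcal)$, with incomplete lists allowed, is solvable in polynomial time if both classes consist of cycle-free relations, or if one consists of partial orders and the other of asymmetric relations. In every other case it is NP-complete.
\end{theorem}

In the remaining theorems the men again have strict lists. The linear relaxation in \cite{FGK} decides existence for asymmetric preferences, but is not integral. We show that optimization is in fact hard there, and we find the exact boundary.

\begin{theorem}\label{thm:opt}
Let $\Kcal$ be hereditary. Finding a minimum weight stable matching in an instance of $\SMG(\Kcal)$ with integer edge weights takes polynomial time if $\Kcal$ consists of partial orders, and is NP-hard otherwise.
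\end{theorem}

We now turn to exact algorithms. A \emph{comb of size $k$} consists of distinct elements $x_1,\dots,x_k,z_1,\dots,z_k$ such that the $x_i$ are pairwise tied, and $z_j$ displaces $x_i$ if and only if $i=j$. A \emph{cover} of an instance is a family of bipartite graphs on its agents whose perfect matchings, taken together, are exactly its perfect stable matchings.

\begin{theorem}\label{thm:alg}
Consider an \SMG\ instance with $n$ men and $n$ women in which no woman's relation has a comb of size greater than $\tau$, where $\tau\ge1$. A cover with $2^{O(n)}\tau^{3n}$ graphs can be computed in deterministic time $2^{O(n)}\tau^{3n}$. Within this time, multiplied by a polynomial in the length of the weights, one can find a minimum weight stable matching or report that no stable matching exists.
\end{theorem}

\begin{corollary}\label{cor}
\SMG\ with transitive relations and \SE\ are solvable in time $2^{O(n)}$.
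\end{corollary}

Combs are the only obstacle to small covers, and the size of our cover is optimal up to a constant factor in the exponent when $\tau\ge 2$.

\begin{theorem}\label{thm:sharp}
If a hereditary class $\Kcal$ contains a comb of size $k$, then for every multiple $n$ of $2k$ some instance of $\SMG(\Kcal)$ with $n$ men and $n$ women has no cover with fewer than $(k!)^{n/(2k)}$ graphs. Hence all instances of $\SMG(\Kcal)$ have covers of size $2^{O(n)}$ if and only if the combs in $\Kcal$ have bounded size.
\end{theorem}

Theorem~\ref{thm:sharp} concerns covers only. It is not a lower bound on the running time of arbitrary algorithms.

\medskip
\noindent\textbf{Related work.}
The closest work on classification is that of Cseh and Juhos \cite{CJ}. They consider six particular degrees of orderedness on each side, and settle all combinations under weak, strong and super-stability. Hardness for cyclic preferences on both sides had been shown by Aziz et al.\ \cite{Aziz}. The split between polynomial and NP-complete cases in the weak and super-stability tables of \cite{CJ} is a special case of Theorem~\ref{thm:two}. The algorithms used in that theorem are theirs. Our contribution is that no other pair of classes satisfying its hypotheses is tractable, unless P${}={}$NP.

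With ties and incomplete lists, finding a largest stable matching is NP-hard \cite{hard}, even for short lists, but is polynomial when the lists on one side have length at most two \cite{IMO}. Hardness of weighted variants with ties is also shown in \cite{hard}. Optimal super-stable matchings are studied in \cite{FIM,HG}, and we claim no novelty for the tractable half of Theorem~\ref{thm:opt}. Lam and Plaxton \cite{LP} showed that cyclic 3D stable matchings need not exist and that deciding their existence is NP-complete.

The closest work to Theorem~\ref{thm:alg} is the $O^*(22.74^n)$ algorithm of Miyazaki and Tamaki \cite{MT} for a largest stable matching with ties and incomplete lists. It too reduces the problem to perfect matching in exponentially many graphs. It allows ties on both sides, and its base is far smaller than ours. However, it represents the suitors of each woman by a best one, which is not possible for general relations. We instead use the sampling technique of Clarkson \cite{Cl} and of G\"artner and Welzl \cite{GW}, and shrink the graphs in stages, in the spirit of the container method \cite{KW}.

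\section{Definitions and notation}

The men form a set $B$, the women a set $C$, and the acceptable pairs, or edges, a set $E\subseteq B\times C$. After adding isolated agents we may assume $|B|=|C|=n$. We write $N(q)$ for the partner of agent $q$ in a matching $N\subseteq E$. Pairs $(x,x)$ in a relation play no role and are ignored. A \emph{best} element displaces all others and is displaced by none. A \emph{worst} element is displaced by all others and displaces none.

\subsection{Stable marriage with general preferences (\SMG)}

Each agent $q$ has a relation $\Rcal_q$ on its neighbours. Given a matching $N$, we say that $q$ \emph{wants} a neighbour $z$ if $q$ is unmatched or $z$ displaces $N(q)$ in $\Rcal_q$. An edge is \emph{blocking} if its endpoints want each other, and $N$ is \emph{stable} if no edge is blocking.

Except when we discuss $\SMG(\Hcal,\Kcal)$, each man $b$ has a total order $\succ_b$. The women he wants then form an initial segment of his list. Note that a woman who is the first choice of some man is matched in every stable matching. An instance is \emph{complete} if $E=B\times C$. This is the model of \cite{FGK}, and in it all stable matchings are perfect.

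The \emph{completion} $\hat\Ical$ of an instance $\Ical$ is obtained by adding all missing pairs. Each agent adds its new neighbours one after another as worst elements.

\begin{lemma}\label{lem:complete}
The stable matchings of $\Ical$ are exactly the sets $N\cap E$ with $N$ stable in $\hat\Ical$.
\end{lemma}

\begin{proof}
An agent that wants an old neighbour under $N\cap E$ also wants it under $N$, since old neighbours displace new ones. So $N\cap E$ is stable whenever $N$ is.

Conversely, let $N_0$ be stable in $\Ical$. No edge of $E$ joins two unmatched agents, so in $\hat\Ical$ the unmatched agents rank each other by total orders. Extend $N_0$ to $N$ by a stable matching among them \cite{GS}. An edge of $E$ that blocks $N$ would block $N_0$. A new edge cannot block either: agents matched in $N_0$ want no new neighbour, and the others are stably matched among themselves. \qed
\end{proof}

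\subsection{Classes of relations}

All classes are non-empty. Membership of the input relations in the class is a promise, and our reductions respect it. Stability can be checked in polynomial time, so for NP-completeness we only prove hardness. We use four kinds of small relations.
\begin{itemize}
\item[--] The \emph{tie} consists of two tied elements.
\item[--] A \emph{circuit} is a relation on a non-empty set in which every element is displaced by another, and which has no restriction to a non-empty proper subset with this property. It has at least two elements.
\item[--] A \emph{selective triple} has three elements $x,y,z$, where $z$ displaces $x$ but not $y$.
\item[--] A \emph{twisted triple} is an asymmetric selective triple with $(x,y)\in\Rcal$. Thus $x$ is strictly better than $y$, yet $z$ displaces only $x$.
\end{itemize}
Let $\Kcal$ be hereditary. If some member is not asymmetric, $\Kcal$ contains the tie. If some member is not cycle-free, $\Kcal$ contains a circuit: take a minimal non-empty set in which everyone is displaced by another element of the set. If some member is not a veto relation, $\Kcal$ contains a selective triple. If some member is asymmetric but not transitive, $\Kcal$ contains a twisted triple.

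\subsection{Stable extension (\SE)}\label{sec:se}

An instance of \SE\ has $n$ dogs, $n$ men and $n$ women. Dogs rank men, men rank women and women rank dogs, all strictly and completely. A perfect matching $M$ between dogs and men is given. We ask for a perfect matching $N$ between men and women such that no dog $a$, man $z$ and woman $c$ satisfy
\[
z\succ_a M(a),\qquad c\succ_z N(z),\qquad a\succ_c M(N(c)).
\]
As shown in \cite{FGK}, this is a special case of \SMG. Let $z\ne x$ displace $x$ at $c$ exactly when some dog $a$ has $z\succ_aM(a)$ and $a\succ_cM(x)$. The solutions are then precisely the stable matchings.

\section{Results for \SMG}

\subsection{NP-completeness (Proof of Theorem \ref{thm:main}, hard cases)}

We show that the tie, any one circuit and any one selective triple suffice for hardness. The circuit is used to force agents to be matched. It plays the role of the woman with the empty relation in \cite{FGK}, and generalizes the cyclic woman of \cite[Example~3]{CJ}.

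Fix a circuit on $r$ elements, and let $q$ be an agent with a total order. To \emph{guard} $q$, append a new agent $g$ to the end of $q$'s list, and create $r-1$ new agents on $q$'s side whose only neighbour is $g$. The relation of $g$ on its $r$ neighbours is the circuit.

\begin{lemma}\label{lem:guard}
Let $\Ical'$ arise from $\Ical$ by guarding each agent of a set $X$. Then $\Ical'$ has a stable matching if and only if $\Ical$ has a stable matching that matches all of $X$.
\end{lemma}

\begin{proof}
Take a stable matching of $\Ical'$, and suppose that $q\in X$ has no partner in $\Ical$. Then every neighbour of its guard $g$, other than the partner of $g$, wants $g$. Whether or not $g$ is matched, it wants one of these neighbours, since its relation is a circuit. This is a contradiction. So all agents of $\Ical$ keep their partners when we restrict the matching to $\Ical$. The restriction is therefore stable and matches $X$.

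Conversely, take a stable matching of $\Ical$ that matches $X$. No agent of $X$ wants its guard. By minimality of the circuit, one of the $r-1$ new neighbours of each guard is displaced by none of the other new neighbours. Matching every guard to such a neighbour gives a stable matching of $\Ical'$. \qed
\end{proof}

Now fix a selective triple. Given a formula $\varphi$ with three literals in each clause, we build an instance $\Ical_\varphi$.

For a variable with $d\ge1$ occurrences, indexed by $i\in\mathbb Z_d$, create men $p_i,q_i$ and women $t_i,c_i$, with lists
\[
p_i:\ t_i,\ c_i \qquad\qquad q_i:\ t_{i+1},\ c_i .
\]
For a clause, create men $w,z_1,z_2,z_3$ and women $h,s_1,s_2,s_3$. Let $c(j)$ be the woman $c_i$ that belongs to the $j$th literal occurrence of the clause. The lists are
\[
w:\ s_1,\ s_2,\ s_3 \qquad\qquad z_j:\ s_j,\ c(j),\ h .
\]
The women's relations are as follows.
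\begin{itemize}
\item[--] Each $t_i$ and each $s_j$ has two neighbours, who are tied.
\item[--] The woman $c_i=c(j)$ has the selective triple on $p_i,q_i,z_j$. If the occurrence is positive, $z_j$ displaces $q_i$ but not $p_i$. If it is negative, $z_j$ displaces $p_i$ but not $q_i$.
\item[--] The woman $h$ has the selective triple on $z_1,z_2,z_3$, in any arrangement.
\end{itemize}
There are equally many men and women.

\begin{lemma}\label{lem:sat}
$\Ical_\varphi$ has a perfect stable matching if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Let $N$ be perfect and stable. The $2d$ men of a variable list only its $2d$ women, so they occupy all of them. These agents form one cycle. Hence either every $c_i$ is matched to $p_i$, in which case we set the variable true, or every $c_i$ is matched to $q_i$, in which case we set it false. In each clause, $w$ is matched to some $s_j$. Then $z_j$ must be matched to $h$, so he wants $c(j)$. By stability he does not displace her partner, which means that the $j$th literal is true.

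Conversely, match the variable cycles according to a satisfying assignment. In each clause choose a true literal $j$. Match $w$ to $s_j$, match $z_j$ to $h$, and match $z_k$ to $s_k$ for $k\ne j$. This matching is perfect, so no woman with a tie wants anyone. The only other women wanted by any man are the chosen women $c(j)$. Each is wanted only by $z_j$, who does not displace her partner. \qed
\end{proof}

If $\Kcal$ falls under none of the three tractable cases, it contains the tie, a circuit and a selective triple. Guard every man of $\Ical_\varphi$. By Lemmas~\ref{lem:guard} and~\ref{lem:sat} this reduces 3-SAT to $\SMG(\Kcal)$, and men's lists have length at most four. If $\Kcal$ is closed under adding a worst element, the completion is still an instance of $\SMG(\Kcal)$. Lemma~\ref{lem:complete} then gives hardness for complete lists.

\subsection{Algorithmic results (Proof of Theorem \ref{thm:main}, tractable cases)}\label{sec:easy}

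Two of the cases are known. Completion preserves asymmetry, and complete asymmetric instances are solvable in polynomial time \cite[Theorem~2]{FGK}. For cycle-free relations we argue as in \cite[Theorem~2]{CJ}. Replace each relation by a total order in which $z$ precedes $x$ whenever $z$ displaces $x$. This preserves all blocking edges, so the Gale--Shapley algorithm returns a matching that is stable in the original instance. The next lemma completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}
\SMG\ with veto relations is solvable in polynomial time.
\end{lemma}

\begin{proof}
Say that $b$ has a veto at $c$ if he displaces someone at $c$. He then displaces all her other neighbours. So a matching is stable if and only if
\begin{itemize}
\item[(a)] no man wants a woman at whom he has a veto, and
\item[(b)] no man wants an unmatched woman.
\end{itemize}
Condition (a) says that each man with a veto is matched no later in his list than the first woman at whom he has one. One bipartite matching computation finds such a matching or shows that there is none. Then, while some man wants an unmatched woman, move him to her. This improves one man and changes the partner of no other man, so (a) is preserved. After at most $|E|$ moves (b) holds too. \qed
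\end{proof}

\subsection{General preferences on both sides (Proof of Theorem \ref{thm:two})}\label{sec:two}

The argument above for cycle-free relations applies to both sides at once. For asymmetric relations our notion of stability is the super-stability of \cite{CJ}. By \cite[Theorem~8]{CJ}, existence of a super-stable matching is decidable in polynomial time when one side has partial orders and the other has asymmetric relations.

Assume that neither case applies. Both classes contain all total orders, as they are closed under adding a best element.

\medskip
\noindent\textbf{One class contains the tie.}
By symmetry let it be $\Kcal$. Build $\Ical_\varphi$, using a total order as the selective triple. At least one of the classes contains a circuit. If $\Kcal$ does, guard all men. If $\Hcal$ does, guard all women $c_i$ and $h$. The other women are first choices, so they are matched in every stable matching. In both cases Lemmas~\ref{lem:guard} and~\ref{lem:sat} give hardness.

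\medskip
\noindent\textbf{Both classes are asymmetric.}
Now neither consists of partial orders, so each contains a twisted triple. We give a different reduction from 3-SAT.

A variable with $d\ge1$ occurrences gets a \emph{switch}. It has men $u_i$ and women $c_i$ for $i\in\mathbb Z_{d+1}$, with lists
\[
u_i:\ c_i,\ c_{i+1}\qquad\qquad c_i:\ u_{i-1},\ u_i .
\]
It has two perfect matchings, both stable. We call the one preferred by the women \emph{true} and the other \emph{false}. An agent of the switch can be given a third neighbour that it wants in exactly one of the two states, chosen by us. If the chosen state gives the agent its worse partner, insert the new neighbour in the middle of its list. Otherwise use a twisted triple, with the better partner as $x$, the worse as $y$, and the new neighbour as $z$.

A clause gets men $v_i$ and women $h_i$ for $i\in\mathbb Z_3$, with lists
\[
v_i:\ h_i,\ h_{i+1},\ h_{i+2}\qquad\qquad h_i:\ v_{i+1},\ v_{i+2},\ v_i .
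\]
The matchings $N_k=\{(v_i,h_{i+k}):i\in\mathbb Z_3\}$ for $k=0,1,2$ are stable in this gadget, since men prefer smaller $k$ and women prefer larger $k$. Each of the other three perfect matchings contains an edge of $N_2$ and an edge of $N_0$. The man of the former and the woman of the latter have their last choices, and so they block.

We give three agents of the clause a fourth neighbour, which the agent wants in exactly one of $N_0,N_1,N_2$.
\begin{itemize}
\item[--] For $N_0$, insert it between the second and third choices of $h_0$.
\item[--] For $N_2$, insert it between the second and third choices of $v_0$.
\item[--] For $N_1$, give $h_1$ a twisted triple with a best element added. Her first choice is the best element, her second is $x$, her third is $y$, and the new neighbour is $z$.
\end{itemize}
Number the literals of the clause $0,1,2$. The new neighbour for $N_k$ is a previously unused agent, of the opposite sex, in the switch of literal $k$. We make it want the clause agent exactly in the state that falsifies the literal. We call the new edges \emph{links}.

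A perfect matching without links is stable exactly when every clause is in a state $N_k$ whose literal is true. The following lemma therefore completes the proof. Its counting argument adapts the self-duality of the stable marriage linear program \cite{RRV}.

\begin{lemma}
Every stable matching of this instance is perfect and contains no link.
\end{lemma}

\begin{proof}
Let $\xi_e$ be $1/2$ on switch edges, $1/3$ on clause edges and $0$ on links. The values sum to $1$ at each agent, and to $n$ in total. For distinct edges $e,f$ with a common endpoint, say that $f$ \emph{beats} $e$ if this endpoint, when matched by $f$, does not want the other endpoint of $e$. Put
\[
D(e)=\xi_e+\sum_{f:\ f\text{ beats }e}\xi_f,\qquad
D'(e)=\xi_e+\sum_{f:\ e\text{ beats }f}\xi_f .
\]
By asymmetry no two edges beat each other, so $D(e)+D'(e)\le2$. Within each gadget $\xi$ is an average of stable matchings, so $D(e)\ge1$ for gadget edges. For a link, $D(e)=2/3+1/2>1$.

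Let $N$ be stable. Every edge outside $N$ is beaten by an edge of $N$, so $\sum_{e\in N}D'(e)\ge n$. Therefore
\[
2|N|\ \ge\ \sum_{e\in N}D(e)+n\ \ge\ |N|+n .
\]
It follows that $|N|=n$ and that $D(e)=1$ for all $e\in N$. \qed
\end{proof}

\subsection{Minimum weight stable matchings (Proof of Theorem \ref{thm:opt})}

Suppose first that all relations are partial orders. Completion preserves this, so by Lemma~\ref{lem:complete} we may assume that the instance is complete, with weight $0$ on the new edges. The polytope of \cite{FGK} consists of the fractional perfect matchings $\xi$ with
\[
\sum_{c'\succeq_b c}\xi_{bc'}+\sum_{b'\ne b:\ (b',b)\in\Rcal_c}\xi_{b'c}\ \ge\ 1
\qquad\text{for all }b\in B,\ c\in C.
\]
Its integer points are the stable matchings. For a point $\xi$ and $\theta\in(0,1]$, let $N_\theta$ assign to each man $b$ the first woman $c$ with $\sum_{c'\succeq_bc}\xi_{bc'}\ge\theta$. The average of $N_\theta$ over $\theta$ is $\xi$. Teo and Sethuraman \cite{TS} proved that $N_\theta$ is a stable matching when all preferences are total orders.

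In our case $\xi$ stays feasible when each $\Rcal_c$ is replaced by any linear extension, and $N_\theta$ does not depend on the extensions. A blocking edge of $N_\theta$ would also block under some choice of extensions. So $N_\theta$ is stable, the polytope is integral, and linear programming solves the problem.

Otherwise $\Kcal$ contains a twisted triple or the tie. We reduce from maximum independent set in a graph $H$ with vertex set $V$ and no isolated vertices. In both constructions each vertex has one \emph{marked} edge of weight $-1$, certain \emph{links} have weight $|V|+1$, and all other edges have weight $0$. We show that a set $I\subseteq V$ is independent if and only if some stable matching without links uses exactly the marked edges of $I$. A matching with a link has positive weight, so the optimum is then minus the independence number of $H$.

\medskip
\noindent\textbf{A twisted triple.}
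Give each vertex of degree $d$ the switch with $d+1$ men from Section~\ref{sec:two}, and mark one edge of its true state. For each edge $uv$ of $H$, link an unused man of $u$ to an unused woman of $v$, so that each wants the other exactly when their own switch is true. The man keeps a total order and the woman gets the twisted triple. Every woman is a first choice, so a stable matching without links puts every switch in one of its two states. A choice of states is stable exactly when the true vertices are independent.

\medskip
\noindent\textbf{The tie.}
For each vertex $v$ create men $w_v,z_v$ and women $t_v,a_v$. For each edge $e$ create a woman $t_e$, and for each endpoint $v$ of $e$ create a man $p_{e,v}$ and a woman $c_{e,v}$. The lists are
\[
w_v:\ t_v\qquad z_v:\ t_v,\ (c_{e,v}\text{ for all }e\ni v),\ a_v\qquad p_{e,v}:\ t_e,\ c_{e,v}.
\]
Every woman has at most two neighbours, and we let them be tied. Stability then means that no man wants an unmatched woman. The edges $(z_v,a_v)$ are marked, and the edges $(z_v,c_{e,v})$ are links.

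Consider a stable matching without links and an edge $e=uv$. Since $t_e$ is matched, at most one of $c_{e,u},c_{e,v}$ is matched. So the marked edges of $u$ and $v$ are not both used.

Conversely, let $I$ be independent. Use $(z_v,a_v)$ and $(w_v,t_v)$ for $v\in I$, and use $(z_v,t_v)$ for $v\notin I$. Write each edge as $e=uv$ with $u\notin I$, and use $(p_{e,u},t_e)$ and $(p_{e,v},c_{e,v})$. No man wants an unmatched woman. \qed

\section{An exact algorithm for \SMG\ and \SE\ (Proof of Theorems \ref{thm:alg} and \ref{thm:sharp})}

Completion creates no comb of size $k\ge2$. Indeed, the men $x_i$ of such a comb are tied and hence are old neighbours, and the men $z_i$ displace them and hence are old too. Given a cover of the completion, Lemma~\ref{lem:complete} shows that intersecting its graphs with $E$ gives a cover of the original instance. To optimize, we give the new edges weight $0$ and compute a minimum weight perfect matching in each graph of the cover of the completion.

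It therefore suffices to compute a cover of a complete instance. We may assume that $\tau$ is a known integer. The largest comb at a woman can be found in time $2^nn^{O(1)}$, by trying every set of pairwise tied men and looking for the men $z_i$.

\subsection{Threats and guesses}

For a graph $G\subseteq B\times C$, let $G(c)$ be the set of neighbours of $c$. A pair $(z,c)$, not necessarily in $G$, is \emph{open} if $z$ prefers $c$ to one of his neighbours in $G$. It is a \emph{threat} if it is open and $z$ displaces some member of $G(c)$ at $c$. Deleting edges creates no threats. A pair that blocks a perfect matching of $G$ is a threat. So if $G$ has no threats, all its perfect matchings are stable.

To \emph{cut $z$ at $c$} is to delete all edges $(z,c')$ with $c\succ_zc'$. This preserves every perfect matching in which $z$ does not want $c$.

Let the threats of a man $z$ in $G$ be at the women $c_1\succ_z\dots\succ_zc_t$. For $0\le i\le t$, the \emph{guess} $(z,i)$ is the following set of deletions.
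\begin{itemize}
\item[--] For each $j\le i$, delete all edges $(x,c_j)$ such that $z$ displaces $x$ at $c_j$.
\item[--] If $i<t$, cut $z$ at $c_{i+1}$.
\end{itemize}
After any of these $t+1$ guesses, $z$ is in no threat. When several guesses are applied together, all are defined with respect to the initial graph $G$.

Let $N\subseteq G$ be stable. The \emph{correct} guess of $z$ is the one for which he wants, under $N$, exactly $c_1,\dots,c_i$ among $c_1,\dots,c_t$. It deletes no edge of $N$: the first step is safe by stability, and the cut is at a woman he does not want. For $P\subseteq B$, let $G_P$ be the result of applying the correct guesses of the men in $P$. Then
\begin{equation}\label{eq:clean}
\text{if $z\in P$ wants $c$, then $z$ displaces no member of $G_P(c)$ at $c$.}
\end{equation}
Indeed, $(z,c)$ is open in $G$ because $(z,N(z))\in G$. So either $z$ displaces no member of $G(c)$, or $(z,c)$ is a threat and his guess removes all those he displaces.

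The bound on combs enters only through the next lemma, a form of the sampling lemma of \cite{GW}.

\begin{lemma}\label{lem:sample}
Fix a woman's relation, a set $Q$ of pairwise tied men and any set $S$ of men. Let $P$ contain each man independently with probability $1/\ell$. Let $Q'$ consist of the members of $Q$ displaced by nobody in $P\cap S$. Then the expected number of men in $S$ who displace a member of $Q'$ is at most $\tau\ell$.
\end{lemma}

\begin{proof}
For $z\in S$, let $A_z$ be the event that $z$ displaces some $x_z\in Q$ who is displaced by nobody in $(P\cap S)\setminus\{z\}$. This event occurs whenever $z$ displaces a member of $Q'$, and it is independent of the event $z\in P$.

Consider the men $z\in P\cap S$ for whom $A_z$ occurs. They lie outside $Q$, since members of $Q$ do not displace each other, and their witnesses $x_z$ are distinct. Together with these witnesses they form a comb, so there are at most $\tau$ of them. Taking expectations gives $\sum_{z\in S}\Pr[A_z]/\ell\le\tau$. \qed
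\end{proof}

\subsection{Reducing the number of threats}

A \emph{state of level $\ell$} is a graph $G$ together with a partition of each $G(c)$ into \emph{groups} of men who are pairwise tied at $c$, such that in total there are
\[
\text{at most }\tau\ell^4n\text{ groups}\qquad\text{and}\qquad\text{at most }\tau^2(2\ell)^6n\text{ threats.}
\]
The two bounds help each other. With few groups, a small number of guesses removes most threats. With few threats, the remaining men can be arranged in fewer groups.

\begin{lemma}\label{lem:half}
Let $\ell\ge64$ be a power of two. From a state of level $\ell$ with graph $G$ one can compute at most $(\tau^2\ell^9)^{2n/\ell}$ states of level $\ell/2$, in polynomial time each, so that every stable matching contained in $G$ is contained in one of their graphs.
\end{lemma}

\begin{proof}
Put $\Delta=\tau\ell^3$. For every set of at most $2n/\ell$ guesses, do the following.
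\begin{enumerate}
\item Apply the guesses, obtaining $G_1$. Let $w(z,c)$ be the number of groups $Q$ at $c$ such that $z$ displaces a member of $Q\cap G_1(c)$ at $c$.
\item Cut each man $z$ at the first woman $c$ in his list with $\sum_{c'\succeq_zc}w(z,c')>\Delta^2$, if there is one. Call the result $G_2$.
\end{enumerate}
We show that $G_2$ can be made into a state of level $\ell/2$, that no stable matching is lost, and that the number of states is as claimed.

\smallskip
\noindent\emph{Threats.}
A pair $(z,c)$ can be open in $G_2$ only if $c$ strictly precedes the woman, if any, at whom $z$ was cut in step 2. Hence
\begin{equation}\label{eq:load}
\sum_{(z,c)\text{ open in }G_2}w(z,c)\ \le\ \Delta^2n .
\end{equation}
Each threat of $G_2$ contributes at least $1$ to this sum. So there are at most $\tau^2\ell^6n$ threats, as level $\ell/2$ requires.

\smallskip
\noindent\emph{Groups.}
The \emph{load} of an old group $Q$ at $c$ is the number of men $z$ such that $(z,c)$ is open in $G_2$ and $z$ displaces a member of $Q\cap G_1(c)$. Call $Q$ \emph{heavy} if its load exceeds $\Delta$. The loads add up to the left side of \eqref{eq:load}, so at most $\Delta n$ groups are heavy. We keep these groups, restricted to $G_2$.

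Among the other edges $(x,c)$ of $G_2$, each one that is not open gives a singleton group $\{x\}$ at $c$. Men's lists are strict, so there are at most $n$ of these.

Let $Y_c$ be the rest of $G_2(c)$. Its members form open pairs with $c$ and come from groups that are not heavy. So each is displaced at $c$ by at most $\Delta$ members of $Y_c$. Join two members of $Y_c$ if they are not tied. Any $k\ge1$ vertices of this graph span at most $\Delta k$ edges, so every non-empty subgraph has a vertex of degree at most $2\Delta$. Greedy colouring therefore splits $Y_c$ into at most $2\Delta+1$ groups. The total number of new groups is at most
\[
\Delta n+n+(2\Delta+1)n\ \le\ 4\tau\ell^3n\ \le\ \tau(\ell/2)^4n ,
\]
where the last step uses $\ell\ge64$.

\smallskip
\noindent\emph{No stable matching is lost.}
Fix a stable $N\subseteq G$. For $P\subseteq B$, compute $w$ with $G_1=G_P$, and let $W_P(z)$ be the sum of $w(z,c)$ over the women $c$ that $z$ wants under $N$. This quantity can only decrease as $P$ grows, and by \eqref{eq:clean} it is $0$ for $z\in P$.

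Let $P$ contain each man independently with probability $1/\ell$. For a group $Q$ at $c$, apply Lemma~\ref{lem:sample} with $S$ the set of men who want $c$. By \eqref{eq:clean} we have $Q\cap G_P(c)\subseteq Q'$. Summing over all groups,
\[
\mathbb E\Big[\sum_zW_P(z)\Big]\ \le\ \tau\ell^4n\cdot\tau\ell\ =\ \Delta^2n/\ell .
\]
So the set $P'=P\cup\{z:W_P(z)>\Delta^2\}$ has expected size at most $2n/\ell$. Fix an outcome with $|P'|\le2n/\ell$. Then $W_{P'}(z)\le\Delta^2$ for every man $z$.

The correct guesses of the men in $P'$ form one of the sets that we try, and for this set $N\subseteq G_1$. If step 2 cut a man $z$ at a woman he wants, then he would also want all earlier women, giving $W_{P'}(z)>\Delta^2$. Hence no such cut occurs, and $N\subseteq G_2$.

\smallskip
\noindent\emph{The number of states.}
The number of available guesses is $n$ plus the number of threats of $G$, so it is at most $m=65\tau^2\ell^6n$. With $s=2n/\ell$, the number of sets tried is at most
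\[
\sum_{0\le i\le s}\binom mi\ \le\ \Big(\frac ms\Big)^s\Big(1+\frac sm\Big)^m\ \le\ \Big(\frac{em}{s}\Big)^s\ \le\ (\tau^2\ell^9)^{2n/\ell}.
\]
This proves the lemma. \qed
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:alg}.}
Let $\ell_0$ be the least power of two that is at least $\max\{n,64\}$. The complete graph with singleton groups is a state of level $\ell_0$. Apply Lemma~\ref{lem:half} repeatedly, until all states have level $32$. Since $\sum_{j\ge6}2^{-j}=1/32$ and $\sum_{j\ge6}j2^{-j}=7/32$, the number of states at any level is at most
\[
\prod_{j\ge6}\big(\tau^22^{9j}\big)^{2n/2^j}\ \le\ 16^n\tau^{n/8}.
\]
A state of level $32$ has at most $2^{36}\tau^2n$ threats. Let $t_z$ of them involve the man $z$. For each such state, try all ways of applying one guess for every man, and output the resulting graphs. By the inequality of arithmetic and geometric means, each state yields at most
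\[
\prod_z(t_z+1)\ \le\ (2^{36}\tau^2+1)^n
\]
graphs.

These graphs have no threats, so all their perfect matchings are stable. Every stable matching lies in some state of level $32$, and it survives the correct guesses there. The output is therefore a cover. It has $2^{O(n)}\tau^{3n}$ graphs, and we spend polynomial time per state and per graph. Randomness was used only in the analysis, so the algorithm is deterministic. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}.}
In both cases we exclude a comb $x_1,x_2,z_1,z_2$, so that Theorem~\ref{thm:alg} applies with $\tau=1$. In such a comb $(x_1,x_2)$ and $(x_2,z_1)$ belong to the relation and $(x_1,z_1)$ does not. This is impossible for a transitive relation. For the relation of a woman $c$ in Section~\ref{sec:se}, we may assume $M(x_1)\succ_cM(x_2)$. The dog that lets $z_1$ displace $x_1$ then also lets him displace $x_2$, a contradiction. \qed

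\subsection{A lower bound for covers}

\noindent\textbf{Proof of Theorem \ref{thm:sharp}.}
Take men $x_1,\dots,x_k,z_1,\dots,z_k$ and women $c_1,\dots,c_k$, $d_1,\dots,d_k$, with lists
\[
x_i:\ c_1,c_2,\dots,c_k\qquad\qquad z_i:\ d_1,c_1,d_2,c_2,\dots,d_k,c_k .
\]
Each $c_j$ has the comb as her relation. At each $d_j$ the $k$ neighbours are pairwise tied. Up to renaming this is a restriction of the comb, so it lies in $\Kcal$.

A perfect matching assigns $x_i$ to $c_{\pi(i)}$ and $z_i$ to $d_{\sigma(i)}$, for two permutations $\pi$ and $\sigma$. The only edges that can block are the edges $(z_i,c_{\pi(i)})$, and such an edge blocks exactly when $\pi(i)<\sigma(i)$. So the matching is stable if and only if $\sigma(i)\le\pi(i)$ for all $i$, that is, if and only if $\sigma=\pi$.

The disjoint union of $n/(2k)$ copies has $(k!)^{n/(2k)}$ perfect stable matchings. Suppose a graph contains two of them. Taking the partners of all men $x_i$ from the first and the partners of all men $z_i$ from the second gives an unstable perfect matching in that graph. So each graph of a cover contains at most one perfect stable matching, which proves the bound.

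If the combs in $\Kcal$ are unbounded, then $\Kcal$ contains combs of every size. Taking $k=n/2$ shows that $(n/2)!$ graphs can be necessary. If they are bounded, Theorem~\ref{thm:alg} gives covers of size $2^{O(n)}$. \qed

\end{document}
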